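# Two-Sided Error Bounds for the Block-wise Partial SVD of Matrices with Approximate Low-Rank-Plus-Shift Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A^TA=X+\sigma^2I+E$, where $X$ is positive semi-definite of rank $k$ and $\|E\|_2\le\epsilon$. We study the two-norm error made when the rank-$k$ partial SVD of $A$ is computed by merging partial SVDs of two or more block columns. Each block is assumed to be properly truncated, to a rank no smaller than that of its diagonal block of $X$. For every $X$, $\sigma$ and $\epsilon$ we determine the worst error over $E$ up to absolute constants, with no gap assumption. For a bounded shift and number of blocks, and $\lambda_k(X)$ bounded below, this gives a necessary and sufficient condition for the worst error to be $O(\epsilon)$, answering a question of Zha and Zhang. We also remove $\|X\|_2$ from their $O(\epsilon^{1/2})$ bound, and find the exact condition number of their two-block method when $\sigma>0$.

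## 1. Introduction

Latent semantic indexing and other forms of data reduction require the dominant singular triplets of a matrix $A\in\mathbb R^{m\times n}$ that is too large to be processed at once. Let $m\ge n$, let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A$, and let $\mathrm{best}_k(A)$ be its SVD truncated after $k$ terms. A natural approach is to partition $A=[A_1,\dots,A_s]$, truncate each block, and truncate the concatenation again. The error is
$$\Delta=\mathrm{best}_k(A)-\mathrm{best}_k\big([\mathrm{best}_{k_1}(A_1),\dots,\mathrm{best}_{k_s}(A_s)]\big).\tag{1.1}$$

Zha and Zhang [12] analyzed this method for matrices with approximate *low-rank-plus-shift* structure,
$$A^TA=X+\sigma^2I+E,\qquad X\succeq0,\quad \operatorname{rank}X=k,\quad \|E\|\le\epsilon .\tag{1.2}$$
Throughout, $\|\cdot\|$ is the two-norm, $\lambda=\lambda_k(X)$, and $X_i$ is the $i$th diagonal block of $X$. For $s=2$ and $k_i=\operatorname{rank}X_i$ they proved that $\Delta=0$ when $E=0$. Their Theorem 5.3 assumes $\lambda>3\epsilon+2\sqrt{\epsilon(\|X\|+2\epsilon)}$ and gives
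$$\|\Delta\|\le\alpha\Big(\epsilon+4\sqrt{\epsilon(\|X\|+2\epsilon)}\Big),\qquad \alpha\approx\sqrt{\lambda+\sigma^2}/\lambda .\tag{1.3}$$
(The report version prints $\alpha$ without $\sigma^2$; we quote what its proof yields.) Their experiments often showed errors of order $\epsilon$, and they asked for conditions under which such a bound holds.

We replace (1.3) by an estimate that has the right size for every individual $X$. Theorem 3.3 shows that the worst error lies between $\Psi/64$ and $8\Psi$, for an explicit quantity $\Psi$, whenever $s\ge2$ and $\operatorname{rank}X_i\le k_i<n_i$. Here $n_i$ is the number of columns of $A_i$. Each eigenvalue $\mu$ of a diagonal block enters $\Psi^2$ through $\min\{\mu,\epsilon^2/\mu\}$. The square root in (1.3) is thus caused by local eigenvalues comparable to $\epsilon$.

Section 2 reviews related work and describes the method by projectors. Section 3 proves the two-sided bound and answers the question above. Section 4 finds sharp constants in the two extreme regimes. Section 5 treats recursive merging when every block carries enough of the signal.

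## 2. Block-wise Computation of the Partial SVD

The use of the structure (1.2) in SVD updating goes back to Zha and Simon [11]. A sequel [13] to [12] characterizes exact recovery for general matrices and gives perturbation bounds when its conditions hold approximately. Its full text was not available to us, and we make no comparison with its constants.

Other analyses cover incremental methods [1, 2], hierarchical methods [6, 7], sketches with shrinkage [4], and concatenated matrices [9]. Their error bounds are expressed through the size of the trailing or discarded singular values. For example, with $q$ levels of merging, the Frobenius-norm reconstruction error in [7] is at most $((1+\sqrt2)^{q+1}-1)\|A-\mathrm{best}_k(A)\|_F$. Under (1.2) with $\sigma>0$, bounds of this kind do not vanish with $\epsilon$. We know of no earlier matching upper and lower bounds for a prescribed $X$.

Write $X=L^TL$ with $L=[L_1,\dots,L_s]\in\mathbb R^{k\times n}$, and put
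$$G_i=L_iL_i^T,\qquad G=LL^T=\sum_iG_i .$$
Then $X_i=L_i^TL_i$ and $G_i$ have the same nonzero eigenvalues, and $\lambda_{\min}(G)=\lambda$.

As in [1], we regard a truncation as a Rayleigh–Ritz step for $A^TA$. All projectors below are orthogonal and $n\times n$. Consider a rooted tree whose leaves are the blocks. Each node $v$ receives a projector $S_v$ and splits it as $S_v=P_v+Q_v$. Here $P_v$ projects onto $k_v\le\operatorname{rank}S_v$ leading eigenvectors of the compression of $A^TA$ to the range of $S_v$, so that $\mathrm{best}_{k_v}(AS_v)=AP_v$. At a leaf, $S_v$ is the coordinate projector of the block. At any other node, $S_v$ is the sum of the $P_c$ over its children $c$. Ties may be broken by any rule.

The root keeps rank $k$. We write $\hat P$ and $R$ for its retained and discarded projectors, and $Q=\sum_{v\ne\mathrm{root}}Q_v$. If $P$ is the rank-$k$ leading projector with $\mathrm{best}_k(A)=AP$, then
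$$I=\hat P+Q+R,\qquad S_{\rm root}=I-Q,\qquad \Delta=A(P-\hat P).\tag{2.1}$$
Since $\hat PQ=0$,
$$\|\Delta\|\ge\|APQ\|.\tag{2.2}$$
Unless a general tree is mentioned, we mean the method (1.1), in which every leaf is a child of the root. Vectors and matrices belonging to one block are padded with zeros where necessary.

## 3. A Two-Sided Perturbation Bound

Let $\sigma\ge0$ and $\epsilon>0$, and define
$$\omega=\sigma^2+\epsilon,\qquad \Omega=(I+\omega G^{-1})^{1/2},\qquad f(\mu)=\min\{\mu,\epsilon^2/\mu\},\quad f(0)=0 .$$
The quantity that governs the error is
$$\Psi=\Big\|\Omega\Big(f(G)+\sum_{i=1}^sf(G_i)\Big)\Omega\Big\|^{1/2}.\tag{3.1}$$
It does not depend on the choice of $L$. We also use $\Psi_0=\|\Omega f(G)\Omega\|^{1/2}$ and $\Psi_1=\|\Omega\sum_if(G_i)\,\Omega\|^{1/2}$, which satisfy
$$\max\{\Psi_0^2,\Psi_1^2\}\le\Psi^2\le\Psi_0^2+\Psi_1^2 .$$
We begin with two lemmas.

**LEMMA 3.1.** *Let $\Pi$ project onto $k$ leading right singular vectors of a matrix $B$, and let $\Pi'$ be any projector of rank $k$. Then $\|B(\Pi-\Pi')\|=\|B\Pi(I-\Pi')\|$.*

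*Proof.* We have $B(\Pi-\Pi')=C_1-C_2$ with $C_1=B\Pi(I-\Pi')$ and $C_2=B(I-\Pi)\Pi'$. Since $C_1^TC_2=0$ and $C_1C_2^T=0$, the norm of the difference is $\max\{\|C_1\|,\|C_2\|\}$. Projectors of equal rank satisfy $\|(I-\Pi)\Pi'\|=\|\Pi(I-\Pi')\|$. Calling this number $\theta$, we get $\|C_2\|\le\sigma_{k+1}(B)\theta\le\sigma_k(B)\theta\le\|C_1\|$. □

The next lemma measures a perturbed null space by its image under the signal factor. A similar measure is used in [10] to avoid dependence on the largest signal. We need an inequality in the semi-definite order, so that contributions of different blocks can be added.

**LEMMA 3.2.** *Let $N=M^TM$ have order $p$, and let $F$ be symmetric with $\|F\|\le\beta$. For some $j\ge\operatorname{rank}M$, let the columns of $Z$ be orthonormal eigenvectors of $N+F$ for its $p-j$ smallest eigenvalues. Then*
$$\|NZ\|\le2\beta,\qquad MZZ^TM^T\preceq(1+4\beta^2/\epsilon^2)\,f(MM^T).$$

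*Proof.* By Weyl's inequality these eigenvalues lie in $[-\beta,\beta]$. Hence $\|(N+F)Z\|\le\beta$ and $\|NZ\|\le2\beta$.

Let $h(\mu)=\max\{\mu,\epsilon\}$. From $h(N)^2\preceq N^2+\epsilon^2I$ we get $\|h(N)Z\|^2\le4\beta^2+\epsilon^2$, that is,
$$ZZ^T\preceq(4\beta^2+\epsilon^2)\,h(N)^{-2}.$$
It remains to note that $Mh(N)^{-2}M^T=\epsilon^{-2}f(MM^T)$, by the SVD of $M$. □

Suppose that (1.2) holds. Apply Lemma 3.2 with $M=LW$ and $F=W^TEW$, where $W$ is an orthonormal basis of the range of $S_v$. At each node with $k_v\ge\operatorname{rank}(LS_v)$ we obtain
$$\|LQ_v\|^2\le\|S_vXQ_v\|\le2\epsilon,\qquad LQ_vL^T\preceq5f(LS_vL^T).\tag{3.2}$$

Let $\mathcal E$ be the supremum of $\|\Delta\|$ over all $A\in\mathbb R^{m\times n}$ satisfying (1.2) with the given $X$, $\sigma$ and $\epsilon$.

**THEOREM 3.3.** *Let $X\succeq0$ have rank $k\ge1$, and let $\sigma\ge0$, $\epsilon>0$ and $s\ge2$. If $\operatorname{rank}X_i\le k_i<n_i$ for all $i$, then*
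$$\frac1{64}\,\Psi\le\mathcal E\le8\,\Psi .$$
*The upper bound also holds if $k_i=n_i$ for some blocks.*

*Proof.* Parts 1) and 2) give the upper bound, and parts 3) to 5) the lower bound.

1\) Let $A_0=(X+\omega I)^{1/2}$, and let $P_0=L^TG^{-1}L$ be the projector onto the range of $X$. Since $P_0A_0^2P_0=L^T\Omega^2L$, we have $\|A_0P_0C\|=\|\Omega LC\|$ for every $C$. Lemma 3.1 therefore gives
$$\|A_0(P_0-\Pi)\|=\|\Omega L(I-\Pi)\|$$
for every projector $\Pi$ of rank $k$.

If $\|E-\nu I\|\le\beta$ for some scalar $\nu$, then Lemma 3.2 with $M=L$ yields
$$\|A_0(P-P_0)\|\le(1+4\beta^2/\epsilon^2)^{1/2}\,\Psi_0 .\tag{3.3}$$
We may always take $\beta=\epsilon$. As $A^TA\preceq A_0^2$, it follows from (2.1) that
$$\|\Delta\|\le\|A_0(P-\hat P)\|\le\sqrt5\,\Psi_0+\|\Omega L(Q+R)\| .\tag{3.4}$$

2\) Put $D=LQL^T$. Summing (3.2) over the leaves gives $\|\Omega D\Omega\|\le5\Psi_1^2$.

Let $z$ be a unit vector in the range of $R$, and put $y=Lz$. We have $y^TG^{-1}y=z^TP_0z\le1$, and (3.2) at the root gives
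$$\|y\|^2\le2\epsilon,\qquad y^T(G-D)y=\|(I-Q)Xz\|^2\le4\epsilon^2 .$$

If $D\preceq\frac34G$, then $y^TGy\le16\epsilon^2$. Since $f(G)^{-1}\preceq G^{-1}+\epsilon^{-2}G$, we get $y^Tf(G)^{-1}y\le17$. Hence $\|\Omega y\|^2\le17\Psi_0^2$.

Otherwise $\|D^{1/2}G^{-1}D^{1/2}\|>\frac34$, and $\Omega^2\succeq\omega G^{-1}$ gives
$$5\Psi_1^2\ge\|\Omega D\Omega\|=\|D^{1/2}\Omega^2D^{1/2}\|>\tfrac34\omega .$$
Then $\|\Omega y\|^2\le2\epsilon+\omega\le3\omega\le20\Psi_1^2$.

In both cases $\|\Omega LR\|^2\le20\Psi^2$. Thus $\|\Omega L(Q+R)\|^2\le25\Psi^2$, and (3.4) gives $\|\Delta\|\le(\sqrt5+5)\Psi<8\Psi$.

3\) Let $\mathcal L$ be the supremum of $\|APQ\|$ over the same matrices $A$. By (2.2), $\mathcal E\ge\mathcal L$. The perturbations constructed below are positive semi-definite, so each is realized by some $A$. We first show that
$$\Psi_0\le3\sqrt{17}\,\mathcal L .\tag{3.5}$$

Let $Xu=\lambda u$ with $\|u\|=1$. Since $s\ge2$, some block of $u$, say the $i$th, has squared norm at most $1/2$. Set that block to zero and normalize. This gives a unit vector $w$ with $a:=w^Tu\ge1/\sqrt2$.

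Since $\operatorname{rank}X_i<n_i$, there is a unit vector $q$ supported on block $i$ with $Lq=0$. It is orthogonal to $w$ and to the range of $X$. Put
$$t=\tfrac14\min\{\epsilon,\lambda\},\qquad H=X+t(qw^T+wq^T),\qquad E=H-X+(\epsilon-t)I .$$
Then $\frac\epsilon2I\preceq E\preceq\epsilon I$, and $P$ is the leading projector of $H$.

The quadratic forms of $H$ and $X$ agree on the range of $X$, so $\lambda_k(H)\ge\lambda$. The eigenvalues of $H$ after the $k$th lie in $[-t,t]$. Moreover
$$Hq=tw,\qquad Hu=\lambda u+taq .$$
The second equation gives $\|(I-P)u\|\le ta/(\lambda-t)\le a/3$. Hence $u^TPw\ge2a/3\ge\sqrt2/3$, and
$$\frac{\sqrt2}3\,t\le u^TPHq=(Hu)^TPq\le\frac{\sqrt{17}}4\,\lambda\,\|Pq\| .$$
Since $\sigma_k^2\ge\lambda+\omega-t$, we conclude that
$$\|APq\|^2\ge\frac2{153}(\lambda+\omega-t)\min\{1,\epsilon/\lambda\}^2 .$$

Now $\Psi_0^2$ is the largest value of $(\mu+\omega)\min\{1,\epsilon/\mu\}^2$ over the eigenvalues $\mu$ of $G$. This function increases up to $\mu=\epsilon$ and then decreases. If $\lambda\ge\epsilon$, the largest value occurs at $\lambda$. If $\lambda<\epsilon$, it is at most $\epsilon+\omega\le2\omega$. In either case
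$$\Psi_0^2\le2(\lambda+\omega-t)\min\{1,\epsilon/\lambda\}^2\le153\,\|APq\|^2 .$$

Finally, replace $E$ by $E-\gamma qq^T$ with $0<\gamma<\epsilon/2$. Then $A_i^TA_i=X_i+(\omega-t)I-\gamma qq^T$ has a simple smallest eigenvalue with eigenvector $q$. As $k_i<n_i$, this vector is discarded, and so $\|APq\|\le\mathcal L$. The projector $P$ is continuous at $\gamma=0$ because $\lambda>t$. Letting $\gamma\to0$ proves (3.5).

4\) We next make all blocks lose signal in a common direction. Choose a unit vector $x$ such that $y=\Omega x$ satisfies $\sum_iy^Tf(G_i)y=\Psi_1^2$. Fix $0<r<\epsilon/4$. With $h$ as in the proof of Lemma 3.2, put
$$c_i=h(X_i)^{-1}L_i^Ty,\qquad p_i=r\,h(X_i)^{-1}c_i/\|c_i\|,$$
where $p_i=0$ if $c_i=0$. Then $\|p_i\|<1$, $\|X_ip_i\|\le r$, and $y^TL_ip_i=r\|c_i\|$. Adding a suitable null vector of $L_i$ to $p_i$ gives a unit vector $q_i$ with
$$\|X_iq_i\|\le r,\qquad (y^TL_iq_i)^2=(r/\epsilon)^2\,y^Tf(G_i)y .\tag{3.6}$$

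Let $F_i=(I-q_iq_i^T)X_i(I-q_iq_i^T)-X_i$. In an orthonormal basis starting with $q_i$,
$$F_i=-\begin{bmatrix}\xi&b^T\\ b&0\end{bmatrix},\qquad \xi^2+\|b\|^2\le r^2 .$$
Its spectrum lies in an interval of length $\sqrt{\xi^2+4\|b\|^2}\le2r$. With $\gamma=\epsilon/2-2r>0$, we can therefore choose $\nu_i$ so that
$$E_i=F_i-\gamma q_iq_i^T+\nu_iI$$
has its spectrum in $[\epsilon/2,\epsilon]$.

Take $E=\operatorname{diag}(E_1,\dots,E_s)$. The matrix $X_i+E_i-\nu_iI$ has the eigenvalue $-\gamma$ on $q_i$ and is positive semi-definite on $q_i^\perp$. Thus every $q_i$ is discarded, and (3.6) gives $\|\Omega LQ\|\ge(r/\epsilon)\Psi_1$.

5\) For this perturbation $A^TA\succeq\frac12A_0^2$, and (3.3) holds with $\nu=3\epsilon/4$ and $\beta=\epsilon/4$. Hence
$$\sqrt2\,\mathcal L\ge\|A_0PQ\|\ge\|\Omega LQ\|-\|A_0(P-P_0)\|\ge\frac r\epsilon\Psi_1-\frac{\sqrt5}2\Psi_0 .$$
Letting $r\to\epsilon/4$ and using (3.5), we find $\Psi_1\le(4\sqrt2+6\sqrt{85})\mathcal L\le61\mathcal L$. Consequently
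$$\Psi\le\sqrt{61^2+153}\;\mathcal L\le63\,\mathcal L,\tag{3.7}$$
which proves the lower bound. □

We can now answer the question raised in [12].

**COROLLARY 3.4.** *Consider a family of problems as in Theorem 3.3 with $\epsilon\to0$, in which $X$ may depend on $\epsilon$. Suppose that $s$, $\sigma$ and $1/\lambda$ are bounded, and let $\frac12\le\theta\le1$. Then $\mathcal E=O(\epsilon^\theta)$ if and only if there is a constant $C>0$ such that, for all small $\epsilon$, no $X_i$ has an eigenvalue $\mu$ with*
$$C\epsilon^{2\theta}<\mu<\epsilon^{2-2\theta}/C .$$
*In particular, $\mathcal E=O(\epsilon)$ exactly when the spectra of the $X_i$ avoid an interval $(C\epsilon^2,1/C)$.*

*Proof.* Let $\varphi=\max_i\|f(X_i)\|$. Since $I\preceq\Omega^2\preceq(1+\omega/\lambda)I$,
$$\varphi\le\Psi^2\le(1+\omega/\lambda)(\epsilon^2/\lambda+s\varphi).$$
Thus $\mathcal E=O(\epsilon^\theta)$ if and only if $\varphi\le C\epsilon^{2\theta}$ for some $C$. By the definition of $f$, this is the stated condition. □

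**REMARK.** For fixed $X$ and $\sigma$ the error is always $O(\epsilon)$, which agrees with the observations in [12]. In the square-root example given there, $X$ varies with $\epsilon$, and its diagonal blocks have an eigenvalue close to $2\epsilon$.

The lower bound cannot be avoided by processing the truncated blocks differently.

**COROLLARY 3.5.** *Under the assumptions of Theorem 3.3 there are two matrices of the form (1.2), both with the given $G_1,\dots,G_s$, $\sigma$ and $\epsilon$, whose truncated blocks coincide and whose rank-$k$ partial SVDs are at least $\Psi/32$ apart, for a suitable choice in case of ties. Any rule that uses only the truncated blocks errs by at least $\Psi/64$ on one of them.*

*Proof.* By (3.7), some $A$ has $\|APQ\|\ge\Psi/64$. The matrix $J=I-2Q$ is block diagonal and orthogonal. Hence $AJ$ satisfies (1.2) with $L$ replaced by $LJ$, which leaves each $G_i$ unchanged. Multiplication by $J$ only changes the sign of the discarded part of each block. Finally, $APJ$ is a rank-$k$ partial SVD of $AJ$, and $\|AP-APJ\|=2\|APQ\|$. □

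**REMARK.** Formula (3.1) also shows the effect of the partition. Let $\lambda\ge s\epsilon$. If the signal is shared evenly, so that $G_i=G/s$, then $\Psi=\sqrt{1+s^2}\,\epsilon\sqrt{\lambda+\omega}/\lambda$. If the blocks carry orthogonal parts of it, so that $G_iG_j=0$ for $i\ne j$, then $\sqrt{1+s^2}$ is replaced by $\sqrt2$.

## 4. Sharp Constants

We first give a replacement for (1.3) that needs no information about the spectra of the $X_i$. The root is handled by the Sylvester-equation argument of Davis and Kahan [3]; see [8] for related bounds on Ritz vectors.

**THEOREM 4.1.** *Let $\sigma_k>\sigma_{k+1}$. For any merge tree put $\eta=\sum_v(\|AQ_v\|^2-\sigma_n^2)$, where the sum is over the non-root nodes with $Q_v\neq0$. Then*
$$\|\Delta\|^2\le\frac{\sigma_k^2}{\sigma_k^2-\sigma_{k+1}^2}\,\eta .\tag{4.1}$$
*In particular, if (1.2) holds with $\lambda>2\epsilon$ and $k_i\ge\operatorname{rank}X_i$, then the error (1.1) satisfies*
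$$\|\Delta\|^2\le2s\,\epsilon\Big(1+\frac{\sigma^2+\epsilon}{\lambda-2\epsilon}\Big).\tag{4.2}$$
*For every $s\ge2$ and $k\ge2$, the factor $2s$ cannot be reduced.*

*Proof.* 1) Let $H=A^TA-\sigma_n^2I$ and $Y=H^{1/2}$, and put
$$\ell=\sigma_k^2-\sigma_n^2,\qquad\delta=\sigma_{k+1}^2-\sigma_n^2,\qquad g=\ell-\delta .$$
For $Q_v\ne0$ we have $\|YQ_v\|^2=\|AQ_v\|^2-\sigma_n^2$. Hence $\|YQY\|\le\eta$.

Write $R=ZZ^T$ with $Z^TZ=I$. Then $(I-Q)HZ=Z\Theta$, where $\Theta=Z^THZ$ has norm at most $\delta$ by interlacing. The matrix $W=PYZ$ satisfies $\|W\|\le\|YZ\|\le\sqrt\delta$ and
$$HW-W\Theta=P(YQY)YZ .$$
Since $\|HW\|\ge\ell\|W\|$, we get $\|W\|\le\sqrt\delta\,\eta/g$. Multiplying the two bounds gives $\|W\|^2\le\delta\eta/g$.

Finally, $PA^TAP\preceq(\sigma_k^2/\ell)PHP$. Therefore
$$\|APR\|\le\sigma_k\sqrt{\delta/\ell}\;\eta/g,\tag{4.3}$$
and Lemma 3.1 gives
$$\|\Delta\|^2=\|AP(Q+R)\|^2\le\frac{\sigma_k^2}\ell\Big(\eta+\frac{\delta\eta}g\Big)=\frac{\sigma_k^2\eta}g .$$

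2\) Under (1.2), Weyl's inequality shows that $\|AQ_i\|^2$ and $\sigma_{k+1}^2$ are at most $\sigma^2+\epsilon$. It also gives $\sigma_n^2\ge\sigma^2-\epsilon$ and $g\ge\lambda-2\epsilon$. Thus $\eta\le2s\epsilon$, and (4.2) follows from $\sigma_k^2/g=1+\sigma_{k+1}^2/g$.

3\) For sharpness, first let $k=2$. Fix $\sigma>0$ and $0<\phi<\pi/4$, and put $t=2\epsilon(1-\epsilon)$. With $a_\pm=(\cos\phi,\pm\sin\phi)^T$ and $b_\pm=(\mp\sin\phi,\cos\phi)^T$, take
$$G_{1,2}=\frac{a_\pm a_\pm^T}{2\sin^2\phi}+t\,b_\pm b_\pm^T,\qquad G_i=t\,e_2e_2^T\quad(i\ge3).$$
For $k>2$, append the diagonal block $2I_{k-2}$ to $G_1$ and zero blocks to the other $G_i$. Take $n_i=k+1$ and $\operatorname{rank}X_i\le k_i\le k$. Then $G$ is diagonal, and for small $\epsilon$ its smallest eigenvalue is $\lambda=e_2^TGe_2=1+O(\epsilon)$.

Let $q_i$ be a unit eigenvector of $X_i$ for the eigenvalue $t$, and let $E$ be block diagonal with blocks $\epsilon I-2\epsilon q_iq_i^T$. Since $t-\epsilon<\epsilon$, each $q_i$ is discarded. Therefore
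$$\|\Omega LQ\|^2\ge(1+\omega/\lambda)\,t\,(s-2\sin^2\phi).$$
Here $A^TA\succeq(1-O(\epsilon))A_0^2$ and $\Psi_0=O(\epsilon)$. By (2.2) and (3.3),
$$\|\Delta\|\ge(1-O(\epsilon))\|\Omega LQ\|-O(\epsilon).$$
The ratio of the two sides of (4.2) thus approaches one as $\epsilon\to0$ and then $\phi\to0$. □

**REMARK.** For $s=2$, the leading term of the resulting bound on $\|\Delta\|$ is smaller than that of (1.3) by the factor $2\sqrt{\|X\|/\lambda}$. The hypothesis is weakened to $\lambda>2\epsilon$.

In the opposite regime, where $X$ is fixed, the first-order error can be found exactly. Let $N_i$ project onto the vectors that are supported on block $i$ and annihilated by $L$. With $^+$ denoting the pseudo-inverse, put
$$T_i=(X^+-X_i^+)(X+\sigma^2P_0)^{1/2}.$$

**THEOREM 4.2.** *Fix $X$ and $\sigma>0$, and let $k_i=\operatorname{rank}X_i<n_i$. As $\epsilon\to0$, uniformly for $\|E\|\le\epsilon$,*
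$$\|\Delta\|=\Big\|\sum_iN_iET_i\Big\|+O(\epsilon^{3/2}).\tag{4.4}$$
*For $s=2$,*
$$\lim_{\epsilon\to0}\frac{\mathcal E}\epsilon=\frac12\max_{\|x\|=1}\big(\|(T_1+T_2)x\|+\|(T_1-T_2)x\|\big).$$

*Proof.* 1) By (2.2), Lemma 3.1 and (4.3), $\|\Delta\|=\|APQ\|+O(\epsilon^{3/2})$. The standard first-order expansions of isolated spectral projectors are
$$P=P_0+X^+E(I-P_0)+(I-P_0)EX^++O(\epsilon^2),$$
$$Q_i=N_i-X_i^+EN_i-N_iEX_i^++O(\epsilon^2).$$
Since $N_iP_0=0$, they give $Q_iP=N_iE(X^+-X_i^+)P_0+O(\epsilon^2)$. Because $\sigma>0$, we also have $\|APQ\|=(1+O(\epsilon))\|QP(X+\sigma^2I)^{1/2}\|$. This proves (4.4).

2\) Let $s=2$. For a unit vector $x$ put $t_i=T_ix$ and $\kappa=\frac12(\|t_1+t_2\|+\|t_1-t_2\|)$. The vector
$$N_1Et_1+N_2Et_2=\tfrac12(N_1+N_2)E(t_1+t_2)+\tfrac12(N_1-N_2)E(t_1-t_2)$$
has norm at most $\epsilon\kappa$.

Equality is obtained by the computation that underlies Helstrom's bound for two pure states [5]. In a plane containing $t_1$ and $t_2$, choose an orthonormal basis $u_1,u_2$ such that $u_1$ is a leading eigenvector of $t_1t_1^T-t_2t_2^T$. With $a=\|t_1\|^2$, $b=\|t_2\|^2$ and $c=t_1^Tt_2$,
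$$(u_1^Tt_1)^2+(u_2^Tt_2)^2=b+\tfrac12\Big(a-b+\sqrt{(a+b)^2-4c^2}\Big)=\kappa^2 .$$
Let $z_i$ be a unit vector in the range of $N_i$, and set
$$C=(z_1u_1^T+z_2u_2^T)(I-N_1-N_2),\qquad E=\epsilon(C+C^T).$$
The row and column spaces of $C$ are orthogonal and $\|C\|\le1$, so $\|E\|\le\epsilon$. This perturbation is realized by some $A$ once $\epsilon\le\sigma^2$. Since $(N_1+N_2)t_i=0$, we have $N_iEt_i=\epsilon(u_i^Tt_i)z_i$, and the value $\epsilon\kappa$ is attained. Maximizing over $x$ completes the proof. □

## 5. The Recursive Method

The divide-and-conquer method of [12] may also be applied recursively. If each block carries all $k$ signal directions above the level of the perturbation, the shape and depth of the tree affect the worst error by at most a constant factor.

**THEOREM 5.1.** *Let $s\ge2$, and suppose that $G_i\succeq8\epsilon I$ and $k\le k_i<n_i$ for all $i$. Consider any merge tree in which each internal node has at least two children and keeps rank at least $k$, with rank exactly $k$ at the root. Then its worst error under (1.2) satisfies*
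$$\Psi/64\le\mathcal E\le6\Psi .$$

*Proof.* Parts 3) to 5) of the proof of Theorem 3.3 use only the directions discarded at the leaves. By (2.2), the lower bound therefore holds for every tree.

Let an internal node $v$ have $s_v$ leaves below it, and let $G_v$ be the sum of their matrices $G_i$. The node has fewer than $2s_v$ proper descendants $w$. By (3.2),
$$LS_vL^T=G_v-\sum_wLQ_wL^T\succeq G_v-4s_v\epsilon I\succeq\tfrac12G_v .$$
Since $f(\mu)\le\epsilon^2/\mu$, a second use of (3.2) gives $LQ_vL^T\preceq10\epsilon^2G_v^{-1}$.

If $v$ has $d\ge2$ children $c$, operator convexity of the inverse yields
$$G_v^{-1}\preceq d^{-2}\sum_cG_c^{-1}\preceq\tfrac14\sum_cG_c^{-1}.$$
Summing over the internal nodes and rearranging, we obtain $\sum_vG_v^{-1}\preceq\frac13\sum_iG_i^{-1}$. As $f(G_i)=\epsilon^2G_i^{-1}$,
$$L(Q+R)L^T\preceq\Big(5+\frac{10}3\Big)\sum_if(G_i).$$
Inequality (3.4) holds for every tree, and it gives $\|\Delta\|\le(\sqrt5+5/\sqrt3)\Psi<6\Psi$. □

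## 6. Concluding Remarks

When every block is properly truncated and keeps at least its signal rank, the worst error of the method (1.1) is given by (3.1) up to absolute constants. The estimate explains the transition between errors of order $\epsilon^{1/2}$ and of order $\epsilon$. The constants $1/64$ and $8$ have not been optimized; Section 4 gives the exact constants in two limiting cases.

For deeper trees with weak or untruncated blocks, which include the usual incremental method, we have the upper bound (4.1) but no two-sided estimate for a prescribed $X$. Finding one remains open.
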